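# Stable-Set Membership Is Undecidable for a Fixed Matching Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the vertices of an edge-weighted graph, and a coalition is worth the weight of a heaviest matching among its members. The core and the nucleolus of these games admit polynomial-time algorithms. We show that von Neumann–Morgenstern stable sets behave very differently. We construct a single matching game, with nonempty core and integer edge weights at most 8, for which it is undecidable whether a given rational imputation belongs to some stable set. We also determine the exact degree of this problem. It lies in $\Sigma^1_1$ for all matching games with rational weights, and it is $\Sigma^1_1$-complete for our game. Consequently, the union of the stable sets of this game is not semialgebraic, and some rational imputation lies in a stable set but in no semialgebraic one. We leave open whether every matching game has a stable set.

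## 1 Introduction

The members of a tennis club play doubles, and every pair knows how much prize money it can win. The treasurer proposes a division of the club's total winnings. Two members object that they could win more together than she offers them. She does not deny this. She replies that the club has a custom which singles out certain divisions as proper. No pair can use one proper division to overturn another, whereas every improper division can be overturned by a proper one. The two members now ask whether any custom of this kind permits her proposal. We show that there is a club for which no algorithm can answer their question. To make this precise we need some terminology.

A *cooperative game* $(N,v)$ consists of a finite set $N$ of *players* and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$. An *imputation* is a vector $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. The *core* is the set of imputations with $x(S)\ge v(S)$ for all $S\subseteq N$. An imputation $y$ *dominates* an imputation $z$ *via* a nonempty coalition $S$ if $y(S)\le v(S)$ and $y_i>z_i$ for all $i\in S$. A set $V$ of imputations is a *stable set* if

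- no member of $V$ dominates a member of $V$ (*internal stability*), and
- every imputation outside $V$ is dominated by a member of $V$ (*external stability*).

Stable sets are the original solution concept of von Neumann and Morgenstern [21], who regarded them as standards of behavior. Every stable set contains the core. A game may have many stable sets or, as Lucas [13] showed, none. Shapley [17] showed that a stable set may contain an arbitrary closed component. Deng and Papadimitriou [6] raised the question whether existence is decidable. We study the *membership* question, which asks what outcomes the solution concept permits.

**Matching games.** Let $G=(N,E)$ be a finite simple graph with edge weighting $w:E\to\mathbb R_+$. In the *matching game* on $G$, the value $v(S)$ is the largest weight of a matching all of whose vertices lie in $S$. If $G$ is bipartite, the game is an *assignment game* [19]. A vector $y$ *covers* an edge $ij$ if $y_i+y_j\ge w(ij)$. Otherwise $ij$ is a *blocking pair* of $y$. We use the following standard fact; see [5,7].

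**Observation 1.** *A nonnegative vector $y$ that covers all edges satisfies $y(N)\ge v(N)$. The core consists of the imputations that cover all edges.*

Biró, Kern and Paulusma [5] gave fast algorithms for the core of a matching game and, if the core is nonempty, for its nucleolus. Both algorithms pass to a bipartite duplicate of $G$, so for these two concepts a matching game with nonempty core is as tractable as an assignment game. Könemann, Pashkovich and Toth [12] later computed the nucleolus of every matching game in polynomial time. A point of the nucleon can also be found in polynomial time [8], while computing the Shapley value is #P-complete [2]. We refer to Benedek et al. [3] for a survey.

**Stable sets of matching games.** Núñez and Rafels [15] proved that every assignment game has a stable set. For assignment games with one seller, Bednay [4] determined all stable sets and described their union as a union of convex polytopes. There are also negative results for models in which outcomes are not imputations. Finding a stable set of matchings for roommates without payments is coNP-hard [9], and stable sets need not exist in job matching problems [11]. For a matching game $(N,v)$ we consider the following problem.

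STABLE-SET MEMBERSHIP for $(N,v)$
*Instance:* a rational imputation $x$ of $(N,v)$.
*Question:* does $x$ belong to some stable set of $(N,v)$?

A set $A\subseteq\mathbb N$ is in $\Sigma^1_1$ if $A=\{e\mid \exists R\subseteq\mathbb N\ \psi(e,R)\}$ for a first-order formula $\psi$ of arithmetic. Completeness refers to computable many-one reductions. A $\Sigma^1_1$-complete set lies outside the arithmetical hierarchy [16]. In particular, it is undecidable even with an oracle for the halting problem.

**Our results and paper organization.** We prove that STABLE-SET MEMBERSHIP is $\Sigma^1_1$-complete for one fixed matching game with nonempty core and integer weights at most 8 (Theorem 2). Thus undecidability needs neither a growing number of players nor domination by coalitions larger than pairs. Section 2 contains the upper bound. In Section 3 we construct matching games whose stable sets choose monotone functions, subject to tests that are enforced by a single imputation. In Section 4 we show that such tests can forbid order patterns among compositions of these functions. In Section 5 we use these patterns to encode infinite computations and derive the main theorem. Section 6 lists open problems, among them the existence of stable sets, which we do not settle.

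Three ideas come from earlier work. Stable sets of small markets can choose monotone curves freely [4,18,21]. Two-person coalitions and a large core can confine every stable set to a product of small pieces [13]. Recurrence in nondeterministic machines is a standard source of $\Sigma^1_1$-hardness [1,10].

## 2 Stable Sets and Blocking Pairs

In a matching game, only pairs matter for domination.

**Observation 2.** *An imputation $y$ dominates an imputation $z$ if and only if some edge $ij$ satisfies $y_i>z_i$, $y_j>z_j$ and $y_i+y_j\le w(ij)$. Such an edge is a blocking pair of $z$.*

*Proof.* Let $y$ dominate $z$ via $S$, and let $M$ be a matching in $S$ of weight $v(S)$. As $0<y(S)\le w(M)$ and $y\ge0$, some $ij\in M$ has $y_i+y_j\le w(ij)$. The rest is immediate. □

Let $V$ be a stable set, and let $z$ be a nonnegative vector that is defined on both ends of an edge $ij$. We call $ij$ *safe* for $z$ if no $y\in V$ satisfies the three inequalities of Observation 2. The following facts will be used throughout.

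- An edge covered by $z$ is safe for $z$.
- A safe edge stays safe if the payoffs of its ends are increased.
- An imputation lies in $V$ if and only if all edges are safe for it.

The next lemma says that a stable set leaves no money to spare (cf. [4]).

**Lemma 1.** *Let $V$ be a stable set of a matching game with at least three players. If all edges are safe for $z\in\mathbb R^N_+$, then $z(N)\ge v(N)$.*

*Proof.* Suppose $z(N)<v(N)$. By Observation 1, $z$ has a blocking pair $ij$. Form one imputation by giving the missing amount to a third player. Form another by first adding a small $\delta>0$ to $z_i$ and $z_j$, and then giving the remainder to the third player. Both lie in $V$, and the second dominates the first via $ij$. This is a contradiction. □

**Proposition 1.** *STABLE-SET MEMBERSHIP is in $\Sigma^1_1$ for every matching game with rational weights, even if the game is part of the input.*

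*Proof.* Let $R$ be a set of triples $(ij,\alpha,\beta)$ with $ij\in E$ and $\alpha,\beta\in\mathbb Q$. Let $V(R)$ be the compact set of imputations $z$ such that no triple in $R$ has $z_i<\alpha$ and $z_j<\beta$. Consider the following conditions.

1. $x\in V(R)$.
2. For each triple in $R$, some $y\in V(R)$ has $y_i\ge\alpha$, $y_j\ge\beta$ and $y_i+y_j\le w(ij)$.
3. For each edge $ij$ and rational $\delta>0$, no $y,z\in V(R)$ have $y_i\ge z_i+\delta$, $y_j\ge z_j+\delta$ and $y_i+y_j\le w(ij)$.

Conditions 2 and 3 make $V(R)$ externally and internally stable. Conversely, given a stable set $V\ni x$, let $R$ consist of all triples for which some $y\in V$ satisfies the inequalities in Condition 2. Then $V(R)=V$, and all three conditions hold.

By compactness, a finite system of weak rational linear inequalities is solvable in $V(R)$ if and only if it is solvable in $V(R')$ for every finite $R'\subseteq R$. For a given finite $R'$ this is decidable. Hence the three conditions are arithmetical in $R$ and the input. □

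## 3 The Matching Game of a Network

A *sharing rule* is a function $f$ on $[0,1]$ such that $f$ and its *complement* $\bar f(t)=t-f(t)$ are nonnegative and nondecreasing. Equivalently, $f$ is nondecreasing and 1-Lipschitz with $f(0)=0$. The rule is *balanced* if $f(1)=\frac12$.

A *network* has finitely many *gates* and finitely many *tests*. Each gate is an *upper*, a *lower* or a *parameter* gate. A *parameter vector* $r$ gives each parameter gate $\sigma$ a number $r_\sigma\in[0,1]$. A *setting* gives each upper gate $\sigma$ a sharing rule $f_{\sigma,1}$, and each lower gate $\sigma$ a balanced sharing rule $f_{\sigma,1}$. We denote the complement of $f_{\sigma,1}$ by $f_{\sigma,2}$.

Each test has its own finite set of variables, which range over $[0,1]$. One of them is its *flag*. The test consists of finitely many constraints of the following forms, where $t,u$ are distinct variables of the test and $\ell\in\{1,2\}$:

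- (U) $u\le f_{\sigma,\ell}(t)$, for an upper gate $\sigma$;
- (L) $u\ge f_{\sigma,\ell}(t)$, for a lower gate $\sigma$;
- (P) $u\le r_\sigma$, for a parameter gate $\sigma$;
- (W) $u\le t$ or $u\le 1-t$.

Constraints of the form (W) are called *wires*. We require that a gate occurs at most once in each test, and that a variable occurs in at most one constraint that is not a wire. A gate may occur in several tests. Note that giving all variables the value 0 solves every test. A setting *passes* a test if the flag is 0 in every solution. It is *valid for $r$* if it passes all tests.

**The graph.** We refer to gates and wires together as *devices*. A gate has $\kappa=2$ outputs and a wire has $\kappa=1$ output. The players are divided into *blocks*, and each block has a *share*.

- For each variable $t$ there is a block $\{t,\bar t\}$ with share 1 and an edge $t\bar t$ of weight 1.
- For each device $\sigma$ there is a block $\{s,m,p_1,q_1,\dots,p_\kappa,q_\kappa\}$ with share $2+\kappa$. It has edges $sm$ and $sq_\ell$ of weight 2, and edges $sp_\ell$ and $p_\ell q_\ell$ of weight 1. We add the index $\sigma$ when needed.
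- For each device and for each test there is a block $\{h,h'\}$ with share 4 and an edge $hh'$ of weight 4. We call $h$ the *observer* of that device or test.

Each constraint joins its device to its variables by the following edges, called *links*.

| Constraint | Input link | Output link |
|---|---|---|
| (U) | $st$, weight 1 | $p_\ell\bar u$, weight 1 |
| (L) | $s\bar t$, weight 1 | $p_\ell u$, weight $\frac12$ |
| (P) | none | $p_1\bar u$, weight 1 |
| $u\le t$ | $st$, weight 1 | $p_1\bar u$, weight 1 |
| $u\le 1-t$ | $s\bar t$, weight 1 | $p_1\bar u$, weight 1 |

The observer of a device is joined to $m$ and to each $q_\ell$ of that device by edges of weight 4. The observer of a test is joined to $m_\sigma$ with weight 4 for each gate $\sigma$ of the test, to $m_\sigma$ with weight 3 for each wire $\sigma$ of the test, and to the flag with weight 2. This completes the graph. It does not depend on $r$.

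A device is *at rest* if $s,m,p_\ell,q_\ell$ receive $2,0,1,0$. An observer is *at rest* if $h,h'$ receive $4,0$. In either case all edges that meet the block are covered. Put all devices and observers at rest and give each variable block its share. The total payoff is the sum of the shares, which is also the weight of the matching formed by the edges $t\bar t$, $sm$, $p_\ell q_\ell$ and $hh'$. By Observation 1, $v(N)$ is the sum of the shares and the core is nonempty.

Let $B$ be a variable block or a device block. We define the *completion* of a nonnegative vector on $B$ as follows. All other devices and all observers are put at rest. If $B$ is a device block, every variable player linked to $B$ receives 1 and its partner receives 0. This is possible because the links of a device lead to distinct variable blocks. Every remaining variable block receives $(0,1)$. The completion gives each block other than $B$ its share, and it covers every edge that is not inside $B$.

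We also note that each variable block has at most one link to a gate. So we can cover the links of all gates simultaneously by giving 1 to their variable ends.

**The imputation.** We define $x=x(r)$ as follows. Each variable has $(x_t,x_{\bar t})=(0,1)$, and each observer has $(x_h,x_{h'})=(0,4)$. In each device $x_m=x_{q_\ell}=1$. Furthermore,

- in upper gates and wires, $x_s=1$ and $x_{p_\ell}=0$;
- in lower gates, $x_s=0$ and $x_{p_1}=x_{p_2}=\frac12$;
- in parameter gates, $x_s=0$, $x_{p_1}=r_\sigma$ and $x_{p_2}=1-r_\sigma$.

Then $x$ gives every block its share and covers every link.

A *curve* for a device is a tuple of nonnegative nondecreasing functions $g_1,\dots,g_\kappa$ on $[0,1]$ with $\sum_\ell g_\ell(d)=d$. Such functions are continuous. In a vector $y$, the device is

- *idle at level* $\lambda\in[0,1]$ if $y_s=2-\lambda$, $y_m=\lambda$, $\lambda\le y_{q_\ell}\le1$ and $y_{p_\ell}=1-y_{q_\ell}$;
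- *active at level* $d\in[0,1]$ if $y_s=1-d$, $y_m=y_{q_\ell}=1$ and $y_{p_\ell}=g_\ell(d)$.

An idle device covers all edges inside its block. Idle at level 1 is the same as active at level 0. Curves and settings are related by

$$f_{\sigma,\ell}(t)=g_{\sigma,\ell}(t)\ \text{ for upper gates},\qquad f_{\sigma,\ell}(t)=\tfrac12-g_{\sigma,\ell}(1-t)\ \text{ for lower gates}.\tag{1}$$

For lower gates, (1) is a bijection between balanced sharing rules and curves with $g_1(1)=g_2(1)=\frac12$.

The idea is that a stable set decides, by a curve, how the concessions of $s$ are divided between $p_1$ and $p_2$. The triangles $sp_\ell q_\ell$ act as switches, since the outputs are free while $s$ receives 2 and follow the curve once $s$ receives at most 1. The observers receive nothing in $x$. This allows them to turn any failure of a test into a domination of $x$.

**Lemma 2.** *If some setting is valid for $r$, then $x(r)$ belongs to a stable set.*

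*Proof.* Define curves by (1) for upper and lower gates, by $g_1(d)=d$ for wires, and by $(r_\sigma d,(1-r_\sigma)d)$ for parameter gates. Let $V$ be the set of nonnegative vectors $y$ with the following properties.

- (V1) Every block receives its share, and every device is idle or active.
- (V2) Every link is covered.
- (V3) $y_j\ge\min\{1,w(hj)-y_h\}$ for every edge $hj$ between an observer $h$ and a device player $j$.

Then $V$ is a set of imputations and $x(r)\in V$.

*Internal stability.* Suppose $y\in V$ dominates $z\in V$. By Observation 2 it does so via a blocking pair of $z$. There are three cases.

First suppose the edge is $sj$ or $hj$, where $j$ is a player $m$ or $q_\ell$. As it is not covered, (V1) and (V3) give $z_j=1$. But $y_j\le1$, a contradiction.

Next suppose the edge is $sp_\ell$. Then $z_s<y_s\le1$. So the device is active in both vectors and has a higher level in $z$. Hence $z_{p_\ell}\ge y_{p_\ell}$, a contradiction.

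Finally suppose the edge joins the observer $h$ of a test to its flag. Then $y_h\le2$. By (V3), $y_m=1$ in every device of the test, so all these devices are active. We claim that the payoffs $y_t$ solve the test. Let $d$ denote the level of the device of a constraint. For (U), the links give $d\le y_t$ and $y_u\le g_\ell(d)\le f_{\sigma,\ell}(y_t)$. The same argument applies to wires. For (L), they give $d\le1-y_t$ and $y_u\ge\frac12-g_\ell(d)\ge f_{\sigma,\ell}(y_t)$. For (P), we get $y_u\le r_\sigma d\le r_\sigma$. As the setting is valid, the flag receives 0 in $y$. This is again a contradiction.

*External stability.* Let $z$ be an imputation that no member of $V$ dominates. We show that $z\in V$.

*Claim 1. The vector $z$ covers all links and all edges $t\bar t$, $p_\ell q_\ell$ and $hh'$.*

It suffices to show that every nonnegative division of the weight of such an edge between its ends occurs in $V$. For $t\bar t$, complete the division. For $p_\ell q_\ell$, complete an idle state at level 0. For $hh'$, change $x(r)$ on $\{h,h'\}$ only. For an input link, complete an active state at the appropriate level. For an output link, complete an appropriate idle state at level 0. In the last two cases we then redivide the block at the variable end of the link as required. All other edges that leave this block remain covered, because they lead to blocks at rest. Claim 1 follows.

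*Claim 2. Let $ij$ be an edge, where $i$ is a player $s$ or an observer, and $j$ is a player $m$ or $q_\ell$. Then $z_j\ge\min\{1,w(ij)-z_i\}$.*

Otherwise choose $\lambda$ strictly between the two sides. It suffices to find $y\in V$ with $y_j=\lambda$ and $y_i=w(ij)-\lambda$, since such a $y$ dominates $z$.

- If $i=s$, complete the idle state at level $\lambda$ in which every $q_\ell$ receives $\lambda$.
- If $i$ is the observer of a device, use the same vector, but give the block of $i$ the payoffs $(4-\lambda,\lambda)$.
- If $i$ is the observer of a test and $j$ belongs to a gate, make all gates idle at level $\lambda$ and cover their links from the variable ends. Give the block of $i$ the payoffs $(4-\lambda,\lambda)$, and put all wires and all other observers at rest. Property (V3) holds at the wires because their edges to $i$ have weight 3.
- If $i$ is the observer of a test and $j$ belongs to a wire, start from $x(r)$ and make this wire idle at level $\lambda$. Its links stay covered. Give the block of $i$ the payoffs $(3-\lambda,1+\lambda)$, and put all other observers at rest.

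This establishes Claim 2.

Now consider a device. If $z_s\ge1$, then $z_s+z_m\ge2$ by Claim 2, and $z_{p_\ell}+z_{q_\ell}\ge1$ by Claim 1. So the block receives at least its share. In the case of equality it is idle, because $z_{q_\ell}\ge2-z_s$.

If $z_s=1-d<1$, then $z_m\ge1$ and $z_{q_\ell}\ge1$ by Claim 2. Moreover, $z_{p_\ell}\ge g_\ell(d)$. Otherwise, by continuity, the completion of the active state at a level slightly below $d$ would dominate $z$ via $sp_\ell$. So again the block receives at least its share, and in the case of equality it is active.

By Claim 1, all other blocks also receive at least their shares. The shares sum to $z(N)$, so equality holds everywhere. This gives (V1), and the two claims give (V2) and (V3). Hence $z\in V$. □

**Lemma 3.** *If $x(r)$ belongs to a stable set, then some setting is valid for $r$.*

*Proof.* Let $V$ be a stable set that contains $x=x(r)$. All edges are safe for $x$, and every observer receives 0 in $x$. Therefore:

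$(*)$ An edge $hj$ that leaves the block of an observer $h$ is safe for every nonnegative vector $y$ with $y_j\ge x_j$.

*Claim 1. If all edges inside a block $B$ are safe for $y\in\mathbb R_+^B$, then $y(B)$ is at least the share of $B$. Consequently, every member of $V$ gives every block exactly its share.*

If $B$ is a variable or device block, extend $y$ to its completion. If $B$ is the block of an observer, extend $y$ by $x$ and use $(*)$. In both cases all edges are safe and all other blocks receive their shares. So Lemma 1 gives the first statement. The second follows because the shares sum to $v(N)$.

*Claim 2. Every device has a curve such that all edges inside its block are safe for each of its active states. For lower gates and parameter gates, this curve satisfies $g_\ell(1)=x_{p_\ell}$.*

Fix a device. For each player $j\ne s$ of its block and each $d\in[0,1]$, let

$$\varphi_j(d)=\sup\{y_j\mid y\in V,\ y_s>1-d,\ y_s+y_j\le w(sj)\},$$

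where $\sup\emptyset=0$. The function $\varphi_j$ is nondecreasing. If $s$ receives $1-d$, then $sj$ is safe exactly when $j$ receives at least $\varphi_j(d)$. Completions of idle states lie in the core, and hence in $V$. It follows that $\varphi_m(0)=\varphi_{q_\ell}(0)=1$ and $\varphi_{p_\ell}(0)=0$.

Let $y^d$ be the vector on the block that gives $1-d$ to $s$ and $\varphi_j(d)$ to each $j\ne s$. It covers the edges $p_\ell q_\ell$, so all edges inside the block are safe for it. Claim 1 yields

$$\sum_j\varphi_j(d)\ge1+\kappa+d.\tag{2}$$

Call $d$ *attained* if some $y\in V$ has $y_s=1-d$. In particular, 0 is attained. Such a $y$ satisfies $y_j\ge\varphi_j(d)$ for all $j$ and gives the block exactly its share. So $y$ agrees with $y^d$ on the block, and (2) is an equality for every attained $d$.

Now let $d$ be arbitrary. Each $y$ in the definition of $\varphi_j(d)$ either has $y_s>1$ and $y_j\le\varphi_j(0)$, or has $y_j=\varphi_j(d')$ for an attained $d'<d$. Hence

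$$\varphi_j(d)\le\sup\{\varphi_j(d')\mid d'\le d,\ d'\text{ attained}\}.$$

As all $\varphi_j$ are nondecreasing, the sum of these suprema equals the supremum of the sums, which is at most $1+\kappa+d$. So (2) is an equality for all $d$.

Suppose that $\varphi_j(d)>1$, where $j$ is $m$ or some $q_\ell$. Take the completion of $y^d$, but give the block $\{h,h'\}$ of the observer of this device the payoffs $(1,3)$. This is an imputation, and by $(*)$ all edges are safe for it. So it lies in $V$. Since $1<\varphi_j(d)\le2$, it dominates $x$ via $hj$, a contradiction.

Hence $\varphi_m\equiv\varphi_{q_\ell}\equiv1$. By equality in (2), the functions $g_\ell=\varphi_{p_\ell}$ form a curve, and its active states are the vectors $y^d$. For lower gates and parameter gates, $d=1$ is attained by $x$. This establishes Claim 2.

Define a setting from these curves by (1). Suppose that some test has a solution with positive flag. We construct an imputation $y$.

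- Each variable block of the test receives the value of the variable in this solution and 1 minus this value.
- Each device of the test is active. Its level is the value of $t$ for (U), of $1-t$ for (L), and of the right-hand side for a wire. Its level is 1 for (P).
- The variable blocks of all other tests are divided so as to cover their links to gates.
- The block $\{h,h'\}$ of the observer of the test receives $(1,3)$. All remaining devices and observers are at rest.

The links of the test are covered because its constraints hold, and all other links are covered by construction. The edges inside active devices are safe by Claim 2. The edges that leave $\{h,h'\}$ are safe by $(*)$. All remaining edges are covered. Hence $y\in V$. But $y$ dominates $x$ via the edge of weight 2 between $h$ and the flag. This contradiction shows that the setting is valid. □

Multiplying all weights and payoffs by 2, we obtain the following result.

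**Theorem 1.** *For every network there is a matching game with nonempty core and weights in $\{1,2,4,6,8\}$, together with a rational affine map $r\mapsto x(r)$ from parameter vectors to imputations, such that $x(r)$ belongs to a stable set if and only if some setting is valid for $r$.*

## 4 Forbidding Patterns by a Network

A test evaluates each gate only once, and only from one side. In this section we remove these restrictions, at the price of an arbitrarily small error.

Fix finitely many function symbols. *Terms* are built from variables by applying symbols $f$ and their complements $\bar f$. A *pattern* is a finite system of inequalities $\theta\le\theta'$ between terms, together with at most one inequality of the form $\theta\le r_1$ or $\theta\le r_2$.

An *interpretation* gives each symbol a balanced sharing rule that is positive on $(0,1]$. For given $r=(r_1,r_2)$, it *avoids* a family of patterns if none of them has a solution with all variables in $(0,1]$.

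For a balanced sharing rule $f$ we define the *perturbation*

$$f_{[\delta]}=f+\delta\min\{f,\tfrac12-f\}.$$

Suppose that $0<\varepsilon<1$ and that $(1+\varepsilon)f$ is 1-Lipschitz. Then for $|\delta|\le\varepsilon$ the function $f_{[\delta]}$ is a balanced sharing rule, and it lies between $(1-\varepsilon)f$ and $(1+\varepsilon)f$. An interpretation *robustly avoids* a family of patterns if there is an $\varepsilon\in(0,1)$ with the following two properties.

- For every symbol $f$, the function $(1+\varepsilon)f$ is 1-Lipschitz, and $f<\frac12$ on $(0,1)$.
- No pattern has a solution in $(0,1]$, even if each occurrence of a symbol $f$, barred or not, may use its own perturbation $f_{[\delta]}$ with $|\delta|\le\varepsilon$.

**Lemma 4.** *For every finite family of patterns there is a network with two parameter gates such that the following holds for every $r\in[0,1]^2$.*

(i) *If some setting is valid for $r$, then some interpretation avoids the family.*

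(ii) *If some interpretation robustly avoids the family, then some setting is valid for $r$.*

*Proof.* We may assume that every symbol occurs in some pattern. For an upper gate $\sigma$ and a lower gate $\tau$, consider the test with flag $\xi$ and constraints

$$u\le f_{\sigma,\ell}(t),\quad u'\ge f_{\tau,\ell'}(t'),\quad t\le t',\quad u'\le u,\quad \xi\le t,\quad \xi\le1-t.$$

By monotonicity, it is passed if and only if $f_{\sigma,\ell}<f_{\tau,\ell'}$ on $(0,1)$. We call it a *comparison*.

For each symbol $f$ we introduce a lower gate $\mu$, called its *master*. Consider one occurrence of $f$ or $\bar f$ in a pattern, and let $\ell=1$ or $\ell=2$, respectively. For this occurrence we introduce new upper gates $\sigma,\sigma'$, a new lower gate $\tau$, and the comparisons

$$f_{\sigma,2}<f_{\mu,3-\ell},\qquad f_{\sigma',1}<f_{\mu,\ell},\qquad f_{\sigma',2}<f_{\tau,2}.$$

Together they say that

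$$f_{\tau,1}<f_{\sigma',1}<f_{\mu,\ell}<f_{\sigma,1}\quad\text{on }(0,1).\tag{3}$$

Next we make one test for each pattern. It has the variables of the pattern and one variable for each occurrence of a compound subterm. For an occurrence of a symbol, let $a$ be the variable of its argument and $b$ the variable of its value. With four new variables we impose

$$t\le a,\quad u\le f_{\sigma,1}(t),\quad b\le u,\qquad a\le t',\quad u'\ge f_{\tau,1}(t'),\quad u'\le b.$$

These constraints can be met exactly when

$$f_{\tau,1}(a)\le b\le f_{\sigma,1}(a).\tag{4}$$

Each nontrivial inequality between terms becomes a wire. An inequality $\theta\le r_j$ becomes a wire to a new variable $u$, followed by the constraint $u\le r_j$. Finally, we add a flag $\xi$ and a wire $\xi\le a$ for each variable $a$ of the pattern. All gate constraints use new variables, so the result is a network.

For (i), interpret each symbol by the rule $f_{\mu,1}$ of its master. By (3), both $f_{\mu,\ell}$ and its complement are positive on $(0,1)$, so this is an interpretation. By continuity, (3) holds with weak inequalities on $[0,1]$. Hence the exact values of the subterms satisfy (4). A solution of a pattern in $(0,1]$ would therefore give a solution of its test with positive flag.

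For (ii), give each master the rule of its symbol. For an occurrence of $f$, give $\tau,\sigma',\sigma$ the rules $f_{[-\varepsilon]},f_{[-\varepsilon/2]},f_{[\varepsilon]}$. For an occurrence of $\bar f$, give them the complements of $f_{[\varepsilon]},f_{[\varepsilon/2]},f_{[-\varepsilon]}$. Then (3) holds. Every value $b$ allowed by (4) arises from a perturbation with $|\delta|\le\varepsilon$. So the tests of the patterns are passed as well. □

## 5 Stable-Set Membership in a Fixed Matching Game

Throughout this section, $k=2^{18}$ and $A\subseteq\mathbb N$ is a fixed $\Sigma^1_1$-complete set.

We use a first-order language with constants $0$ and $c$, a binary relation $\preceq$, and finitely many unary function symbols, one of which is $S$. An equation $\theta=\theta'$ abbreviates $\theta\preceq\theta'\wedge\theta'\preceq\theta$. An *$n$-model* is a model with universe $\mathbb N$ in which $\preceq$ is the usual order, $0$ is zero, $S$ is the successor function, $c=n$, and every function $F$ is nondecreasing with $F(i)>i$ for all $i$.

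The next lemma is a variant of the recurrence arguments in [1,10].

**Lemma 5.** *There is a universal sentence $\Phi$ such that, whenever $k^{2e}\le n<k^{2e+2}$, the sentence $\Phi$ has an $n$-model if and only if $e\in A$.*

*Proof.* By Kleene's normal form [16], there is a decidable relation $R$ such that $e\in A$ if and only if some infinite sequence $\alpha$ of natural numbers satisfies $R(e,\langle\alpha_0,\dots,\alpha_j\rangle)$ for all $j$.

Counter machines compute all computable functions [14]. So there is a nondeterministic counter machine that behaves as follows. It starts with $n$ in its first counter and 0 in the others, and computes $e$. Then it repeatedly guesses the next entry of $\alpha$ and checks $R$. After each successful check it visits a state *accept*, and after an unsuccessful one it halts. It has a run with infinitely many visits to *accept* if and only if $e\in A$. As usual, the available transitions depend on the state and on which counters are zero. A transition changes each counter by at most 1 and never decreases a zero counter.

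We use a symbol $F_q$ for each state $q$, symbols $P_j,Q_j$ for each counter $j$, and a symbol $J$. We read $F_q(i)=S(S(i))$ as "the state at time $i$ is $q$", and $P_j(i)-Q_j(i)$ as the value of counter $j$ at time $i$. A zero test is then the equation $P_j(i)=Q_j(i)$. The sentence $\Phi$ states the following for all $i$.

- The state at time 0 is the initial state, $P_1(0)=S(c)$, and all other $P_j(0)$ and all $Q_j(0)$ equal $S(0)$.
- There is exactly one state at time $i$, and an available transition leads to the state at time $S(i)$. In this step $P_j$ grows by 2 if the transition increases counter $j$, and by 1 otherwise. Likewise, $Q_j$ grows by 2 if the transition decreases counter $j$, and by 1 otherwise.
- The state at time $J(i)$ is *accept*.

These statements are quantifier-free in $i$. An $n$-model describes a run with infinitely many visits to *accept*, because $J(i)>i$. Conversely, such a run gives an $n$-model in which $F_q(i)\in\{i+1,i+2\}$ and $J(i)$ is the first accepting time after $i$. □

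We add to $\Phi$ the axioms of a total preorder for $\preceq$, and, for every function symbol $F$, the axioms

$$0\preceq u,\qquad u\preceq u'\ \vee\ S(u')\preceq u,\qquad \neg\,(F(u)\preceq u),\qquad u\preceq u'\rightarrow F(u)\preceq F(u').\tag{5}$$

They hold in every $n$-model, so Lemma 5 remains true. We write $\Phi$ as a finite set of clauses.

**The patterns.** We use the function symbols of $\Phi$ and four new symbols $U,D,H,K$. Powers denote iteration. Let $t_0$ be a new variable. We abbreviate three inequalities:

$$\mathrm{Top}:\ U(t_0)\le D(t_0),\qquad \mathrm{In}(\theta):\ D(\theta)\le U^3(\theta),\qquad \mathrm{Out}(\theta):\ U^3(\theta)\le D(\theta).$$

For a term $\theta$ in the language of $\Phi$, let $\theta^*$ be obtained by replacing $0$ with $S(U(t_0))$ and $c$ with $K(U(t_0))$. Informally, Top says that $t_0=1$, and In marks the real numbers that represent natural numbers. Smaller reals represent larger natural numbers, and $H$ moves half a step. Our family $\mathcal P$ consists of the following patterns.

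- (P1) $\{\mathrm{Top},\mathrm{Out}(0^*)\}$, $\{\mathrm{Top},\mathrm{Out}(c^*)\}$, and $\{\mathrm{In}(u),\mathrm{Out}(F(u))\}$ for each function symbol $F$ of $\Phi$.
- (P2) One pattern for each clause of $\Phi$. It contains Top, and $\mathrm{In}(u)$ for each variable $u$ of the clause. It also contains $\theta_1^*\le H(\theta_2^*)$ for each literal $\theta_1\preceq\theta_2$, and $H(\theta_2^*)\le\theta_1^*$ for each literal $\neg(\theta_1\preceq\theta_2)$.
- (P3) $\{\bar S(U(t))\le S(U(t))\}$ and $\{S(U(t))\le\bar S^{\,k}(U(t))\}$.
- (P4) $\{\mathrm{Top},\ K(U(t_0))\le r_1\}$ and $\{\mathrm{Top},\ \bar K(U(t_0))\le r_2\}$.

The input enters only through the parameters. We put

$$\gamma_i=8i+9,\qquad \rho_i=2^{-\gamma_i},\qquad r(n)=\left(\tfrac12\rho_n,\ \tfrac12-2\rho_n\right).$$

**Lemma 6.** *Let $n\ge k$. If some interpretation avoids $\mathcal P$ for $r(n)$, then $\Phi$ has an $n'$-model for some $n'$ with $n/k\le n'<kn$.*

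*Proof.* All rules are balanced, so $t_0=1$ satisfies Top. We fix this value, so that $0^*=S(\frac12)$ and $c^*=K(\frac12)$.

Let $\Delta$ be the set of all $a\in(0,1]$ that satisfy $\mathrm{In}(a)$. By (P1), it contains $0^*$ and $c^*$ and is closed under the functions of $\Phi$. For $a,b\in\Delta$, define $a\preceq b$ if $H(b)\le a$. An assignment in $\Delta$ that falsifies a clause would solve the corresponding pattern (P2). Hence $\Delta$ is a model of $\Phi$.

The function $U$ maps $(0,1]$ onto $(0,\frac12]$. So (P3) gives, for all $a\in(0,\frac12]$,

$$S(a)<\tfrac a2<\bar S(a)\qquad\text{and}\qquad S(a)>\bar S^{\,k}(a)\ge2^{-k}a.$$

Put $a_j=S^{j+1}(\frac12)$ for $j\ge-1$. Then $a_0=0^*$ and

$$2^{-1-k(j+1)}\le a_j\le2^{-2-j}.\tag{6}$$

By (5), the sequence $a_0,a_1,\dots$ is strictly increasing in the preorder $\preceq$. Let $b\in\Delta$. For large $j$ we have $H(a_j)\le a_j\le b$, and hence $b\preceq a_j$. For the least $j\ge0$ with $b\preceq a_j$, the first two axioms in (5) give $a_j\preceq b$. So every element of $\Delta$ is equivalent to exactly one $a_j$ with $j\ge0$. By the last axiom in (5), the functions respect this equivalence. The quotient is therefore an $n'$-model of $\Phi$, where $a_{n'}$ is equivalent to $c^*$.

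It remains to estimate $n'$. Since $a_{n'+1}\not\preceq c^*$, we have $a_{n'+1}<H(c^*)\le c^*$. We also have $c^*\le a_{n'-1}$. For $n'\ge1$ this follows in the same way from $c^*\not\preceq a_{n'-1}$, and for $n'=0$ it is trivial. By (P4), $\frac12\rho_n<c^*<2\rho_n$. Together with (6) this yields

$$n'<8n+9\qquad\text{and}\qquad k(n'+2)>8n+7.$$

As $n\ge k$, we obtain $n/k\le n'<kn$. □

**Lemma 7.** *If $\Phi$ has an $n$-model, then some interpretation robustly avoids $\mathcal P$ for $r(n)$.*

*Proof.* Let $\pi(1),\pi(2),\dots$ be a nondecreasing sequence of integers with $\pi(j)\ge j+2$. It defines a function $f$ by $f(0)=0$, $f(1)=\frac12$, $f(2^{-j})=2^{-\pi(j)}$ and linear interpolation. The slopes of $f$ are at most $\frac12$ on $(0,\frac12]$, and its slope on $[\frac12,1]$ lies in $[\frac34,1)$. So $f$ is a balanced sharing rule with Lipschitz constant less than 1, and $0<f<\frac12$ on $(0,1)$.

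For $j\ge1$, let $b(j)$ be the least $i\ge-1$ with $j\le\gamma_i+2$. For a function symbol $F$ of $\Phi$, let $\hat F$ be its function in the $n$-model, extended by $\hat F(-1)=0$. We put $U(t)=t/2$ and define the other rules by the sequences

$$\pi_F(j)=\gamma_{\hat F(b(j))},\qquad \pi_K(j)=\gamma_{n+1+b(j)},\qquad \pi_H(j)=\gamma_{b(j)}+4,$$

$$\pi_D(j)=\begin{cases}j+4&\text{if }j=\gamma_i\text{ for some }i\ge0,\\ j+3&\text{if }|j-\gamma_i|=1\text{ for some }i\ge0,\\ j+2&\text{otherwise.}\end{cases}$$

All these sequences are nondecreasing and satisfy $\pi(j)\ge j+2$. For $i\ge0$, we call $C_i=[\rho_i/4,4\rho_i]$ a *cell*. The following facts can be read off from the values at the points $2^{-j}$.

- (a) On $C_i$ we have $F\equiv\rho_{\hat F(i)}$ and $H\equiv\rho_i/16$.
- (b) On $[\frac18,\frac12]$ we have $S\equiv\rho_0$ and $K\equiv\rho_n$.
- (c) $D(\rho_i)=\rho_i/16$, and $D(t)\ge t/4$ outside the cells. Moreover, $D(t)\le t/4$ on $(0,\frac12]$, and $D(t)=(3t-1)/4$ on $[\frac12,1]$.
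- (d) $2^{-13}t\le S(t)\le2^{-6}t$ on $(0,\frac12]$.

Choose $0<\varepsilon\le\rho_n/8$ such that $(1+\varepsilon)f$ is 1-Lipschitz for each of the finitely many symbols $f$. Note that $\varepsilon\le2^{-12}$. Below, every occurrence of a symbol is evaluated with an arbitrary perturbation of size at most $\varepsilon$. We say that a number is *close to* $\rho$ if it lies in $[(1-\varepsilon)\rho,(1+\varepsilon)\rho]$.

Suppose that Top holds. Then $(1-\varepsilon)t_0/2\le(1+\varepsilon)D(t_0)$. By (c), this gives $t_0\ge(1+\varepsilon)/(1+5\varepsilon)\ge1-4\varepsilon$. So every evaluation of $U(t_0)$ lies in $[\frac12-3\varepsilon,\frac12]$. By (b), $0^*$ is close to $\rho_0$ and $c^*$ is close to $\rho_n$. In particular, $K(U(t_0))>\frac12\rho_n$ and

$$\bar K(U(t_0))\ge\tfrac12-3\varepsilon-(1+\varepsilon)\rho_n>\tfrac12-2\rho_n.$$

Hence the patterns (P4) have no solution.

Suppose that $\mathrm{In}(u)$ holds for a variable $u$. Then $(1-\varepsilon)D(u)\le(1+\varepsilon)^3u/8$, so $u$ lies in a cell $C_i$ by (c). By (a), $F(u)$ is then close to $\rho_{\hat F(i)}$. Now let $\theta$ be a term all of whose evaluations are close to some $\rho_i$. The left-hand side of $\mathrm{Out}(\theta)$ is at least $(1-\varepsilon)^4\rho_i/8$. As $D$ is 1-Lipschitz, the right-hand side is at most $(1+\varepsilon)(\frac1{16}+\varepsilon)\rho_i$. So $\mathrm{Out}(\theta)$ fails, and the patterns (P1) have no solution.

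Suppose that a pattern (P2) has a solution. Each variable of the clause lies in a cell, and the indices of these cells form an assignment in the $n$-model. By (a) and induction, if a term $\theta$ has value $i$ under this assignment, then every evaluation of $\theta^*$ lies in $C_i$. Let $\theta_1$ and $\theta_2$ have values $i_1$ and $i_2$. Then $H(\theta_2^*)$ is close to $\rho_{i_2}/16$, and

$$\theta_1^*\ge\rho_{i_2}/4>H(\theta_2^*)\ \text{ if }i_1\le i_2,\qquad \theta_1^*\le\rho_{i_2}/64<H(\theta_2^*)\ \text{ if }i_1>i_2.$$

So the inequality that belongs to a true literal fails. The clause has a true literal, which is a contradiction.

Finally, consider (P3). The two evaluations of $U(t)$ in either pattern lie in $(0,\frac12]$ and differ by a factor less than 2. By (d), each evaluation of $S$ on this interval multiplies its argument by a number between $2^{-14}$ and $2^{-5}$. This excludes the first pattern. It also excludes the second, since $(1-2^{-14})^k<2^{-16}$. □

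We can now prove our main result.

**Theorem 2.** *There is a matching game with nonempty core and edge weights in $\{1,2,4,6,8\}$ for which STABLE-SET MEMBERSHIP is $\Sigma^1_1$-complete.*

*Proof.* Apply Lemma 4 to $\mathcal P$, and apply Theorem 1 to the resulting network. This gives a single matching game. For $e\in\mathbb N$, let $n=k^{2e+1}$ and $x^e=x(r(n))$. The imputation $x^e$ is rational and can be computed from $e$. We show that the following statements are equivalent.

(i) $e\in A$.

(ii) $x^e$ belongs to a stable set.

"(i) ⇒ (ii)" By Lemma 5, $\Phi$ has an $n$-model. By Lemmas 7 and 4, some setting is valid for $r(n)$. Theorem 1 then gives a stable set that contains $x^e$.

"(ii) ⇒ (i)" By Theorem 1 and Lemma 4, some interpretation avoids $\mathcal P$ for $r(n)$. By Lemma 6, $\Phi$ has an $n'$-model with $k^{2e}\le n'<k^{2e+2}$. Lemma 5 then gives $e\in A$.

Hence the problem is $\Sigma^1_1$-hard, and it lies in $\Sigma^1_1$ by Proposition 1. □

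A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. Every finite union of polytopes is semialgebraic. The first part of the following corollary therefore shows that a description like the one for assignment games with one seller [4] is impossible for matching games with nonempty core.

**Corollary 1.** *The game of Theorem 2 has the following properties.*

(i) *The union of its stable sets meets some line segment in infinitely many connected components. In particular, this union is not semialgebraic.*

(ii) *Some rational imputation belongs to a stable set, but to no semialgebraic stable set.*

*Proof.* The imputations $x^0,x^1,\dots$ are distinct and lie in this order on a line segment. Both $A$ and its complement are infinite, which proves (i).

For (ii), fix a rational imputation $x$ and a Boolean combination of polynomial inequalities with undetermined coefficients. The statement that some choice of coefficients defines a stable set containing $x$ is a first-order sentence about the real field. By Tarski's theorem [20] its truth is decidable. By running through all such combinations, we can enumerate the rational imputations that belong to a semialgebraic stable set. By Theorem 2, those that belong to an arbitrary stable set cannot be enumerated. □

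## 6 Future Research

The game of Theorem 2 has stable sets, and our reduction depends on prescribing one imputation. We do not know whether every matching game has a stable set, even if the core is nonempty.

Our construction uses triangles as switches and needs several different weights. It is therefore natural to ask whether STABLE-SET MEMBERSHIP is decidable for assignment games, or for matching games with unit weights. We have also made no attempt to keep the game small, and we do not know the least number of players for which the problem is undecidable.

## References

1. Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41, 181–204 (1994)
2. Aziz, H., de Keijzer, B.: Shapley meets Shapley. In: Proceedings of STACS 2014, pp. 99–111 (2014)
3. Benedek, M., Biró, P., Johnson, M., Paulusma, D., Ye, X.: The complexity of matching games: a survey. J. Artif. Intell. Res. 77, 459–485 (2023)
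4. Bednay, D.: Stable sets in one-seller assignment games. Ann. Oper. Res. 222, 143–152 (2014)
5. Biró, P., Kern, W., Paulusma, D.: On solution concepts for matching games. In: TAMC 2010. LNCS, vol. 6108, pp. 117–127. Springer, Heidelberg (2010)
6. Deng, X., Papadimitriou, C.H.: On the complexity of cooperative solution concepts. Math. Oper. Res. 19, 257–266 (1994)
7. Eriksson, K., Karlander, J.: Stable outcomes of the roommate game with transferable utility. Internat. J. Game Theory 29, 555–569 (2001)
8. Faigle, U., Kern, W., Fekete, S., Hochstättler, W.: The nucleon of cooperative games and an algorithm for matching games. Math. Program. 83, 195–211 (1998)
9. Faenza, Y., Stein, C., Wan, J.: Internal closedness and von Neumann–Morgenstern stability in matching theory: structures and complexity. arXiv:2211.17050
10. Harel, D., Pnueli, A., Stavi, J.: Propositional dynamic logic of nonregular programs. J. Comput. System Sci. 26, 222–243 (1983)
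11. Karmokar, M., Mishra, D.: von Neumann–Morgenstern stable sets in job matching problems. arXiv:2611.00708 (2026)
12. Könemann, J., Pashkovich, K., Toth, J.: Computing the nucleolus of weighted cooperative matching games in polynomial time. Math. Program. 183, 555–581 (2020)
13. Lucas, W.F.: A game with no solution. Bull. Amer. Math. Soc. 74, 237–239 (1968)
14. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
15. Núñez, M., Rafels, C.: Von Neumann–Morgenstern solutions in the assignment market. J. Econom. Theory 148, 1282–1291 (2013)
16. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York (1967)
17. Shapley, L.S.: A solution containing an arbitrary closed component. In: Contributions to the Theory of Games IV, pp. 87–93. Princeton University Press, Princeton (1959)
18. Shapley, L.S.: The solutions of a symmetric market game. In: Contributions to the Theory of Games IV, pp. 145–162. Princeton University Press, Princeton (1959)
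19. Shapley, L.S., Shubik, M.: The assignment game I: the core. Internat. J. Game Theory 1, 111–130 (1972)
20. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951)
21. von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior. Princeton University Press, Princeton (1944)
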